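\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\EXC}{\mathbin{\smallsetminus}}
\newcommand{\sg}{\operatorname{sg}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Readings of a Sentence in the Scope Grammar:\\ Incremental Polynomial Enumeration modulo Horn Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that turns a written rule into logic has to find the bracketings of the rule that differ in meaning. Turaev's scope grammar models this task, and its theory is known for conjunction and disjunction over distinct, unrelated atoms. We treat sentences with negation, exceptions, repeated atoms and background axioms. We prove that the bracketings of one sentence can be listed up to equivalence modulo Horn axioms in incremental polynomial time, although equivalence of two given bracketings is coNP-complete. For $s$ sentences of total length $N$ and any axioms, the first $k$ classes take $(Nk)^{O(s)}$ steps and satisfiability queries to the axioms. Under the Exponential Time Hypothesis the exponent cannot be $o(s)$. When arbitrary span-local constraints restrict the bracketings, detecting ambiguity is NP-complete, but all $K$ classes can still be found in time $O(MN^3K^8)$ from a list of the $M$ models. Finally, without repeated atoms or axioms, we obtain polynomial delay under every span-local constraint. If constraints are absent too, a fixed context-free grammar has exactly one derivation per class, so the classes can be counted in $O(N^3)$ arithmetic operations, negation and exceptions included.
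\end{abstract}

\section{Introduction}\label{sec:intro}

Before a policy or an eligibility criterion is handed to a prover, someone must decide what it says. Its words supply conditions and connectives, and usually no brackets. Turaev \cite{turaev} describes the candidates by the \emph{scope grammar}
\[
E\;\to\;E\wedge E\mid E\vee E\mid E\EXC E\mid\neg E\mid a,
\]
where $\EXC$ is ``except''. The derivation trees of a string are its \emph{readings}, and the user should be shown one reading from each class of logically equivalent ones. For strings over $\wedge,\vee$ with distinct atoms, Turaev counts the classes exactly. For the general case he gives a dynamic program over truth tables. He asks whether enumeration is possible in output-polynomial time, how hard ambiguity is to detect under background axioms, and how to count in the presence of negation.

There are two obstacles to fast enumeration. First, a part of a rule may have far more classes than the whole. Under the axiom $\neg a$, all readings of $a\EXC b_1\EXC\cdots\EXC b_n$ are false, while the span $b_1\EXC\cdots\EXC b_n$ has a Catalan number of classes. A program that stores the meanings of every span therefore spends exponential time on one output. Second, once atoms repeat, every Boolean formula is a reading of some sentence. It is then NP-hard even to tell whether a candidate differs from a reading already found.

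We overcome both obstacles. Write $N$ for the length of the rule and $K$ for its number of classes. Our results are as follows.
\begin{enumerate}[nosep,topsep=2pt]
\item For a rule of $s$ sentences with no admissibility constraint, the $k$-th class is found within $(Nk)^{O(s)}$ steps and queries, each query asking for a model of the axioms that satisfies given literals (Theorem~\ref{thm:main}). Negations, exceptions and repetitions are unrestricted. For Horn axioms and fixed $s$ this is incremental polynomial time. This is the main result.
\item Under every span-local admissibility constraint and for any number of sentences, the classes are found in time $O(MN^3K^8)$ from a list of the $M$ models (Theorem~\ref{thm:list}). So when readings are represented by truth tables, as in \cite{turaev}, enumeration is always output-polynomial. The method applies to any parse forest with values in a fixed finite set.
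\item The restrictions in the main result are needed. Ambiguity is NP-complete if a constraint is part of the input, or if $s$ is unbounded and the axioms are Horn. The exponent $O(s)$ is optimal under the Exponential Time Hypothesis (Proposition~\ref{prop:hard}).
\item Without repeated atoms or axioms, the classes can be listed with polynomial delay under every span-local constraint (Proposition~\ref{prop:delay}). With no constraint they can be counted in $O(N^3)$ arithmetic operations, over the full grammar (Theorem~\ref{thm:count}).
\end{enumerate}

For the first obstacle we keep at each span only a linear basis of its readings, in a space whose dimension is controlled by the classes of the \emph{whole} rule. For the second we show that a suitable search for a distinguishing model can grow large only by exhibiting many inequivalent readings. Thus an equivalence test either finishes quickly or supplies the next output itself.

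Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:list} develops the linear algebra, Section~\ref{sec:values} analyzes a sentence at one assignment, and Section~\ref{sec:main} combines them to prove the main theorem. Section~\ref{sec:hard} gives the lower bounds, Section~\ref{sec:count} treats distinct atoms, and Section~\ref{sec:concl} lists what remains open.

\section{Related work}\label{sec:related}

\paragraph{Readings modulo equivalence.}
The closest work is \cite{turaev}, from which we take the grammar, the constraints and the questions. The cost of its algorithm depends on the length of a truth table and on the largest number of functions realized by a span. Theorem~\ref{thm:list} removes the second dependence, and Theorem~\ref{thm:main} removes both for unconstrained rules with boundedly many sentences. For quantifier scope, Koller and Thater \cite{kt} and Koller, Regneri and Thater \cite{krt} remove readings that are related by sound rewrite rules. Our equivalence is semantic and includes every coincidence caused by the axioms. Merging subexpressions that agree on test inputs is standard in program synthesis \cite{udupa}, where one also stores the behaviors of subexpressions.

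\paragraph{Output-sensitive enumeration and linear algebra.}
We use output-polynomial time, incremental polynomial time and polynomial delay in the usual senses \cite{jyp}. Section~\ref{sec:list} combines two known ideas. One is the halving argument that singles out a vector among $r$ others by $\log_2r$ coordinates. Its use to reduce questions about long vectors to questions about short projections is the partial identification of Wigderson and Yehudayoff \cite{wy}. The other is the pruning of a dynamic program by Gaussian elimination, as in the rank-based method of Bodlaender, Cygan, Kratsch and Nederlof \cite{bckn}.

\paragraph{Normal forms and counting.}
Cs\'ak\'any and Waldhauser \cite{cw} study the number of distinct bracketings of a single operation. With mixed Boolean connectives and distinct atoms, the basic tool is the uniqueness of read-once formulas \cite{gg}, applied to readings in \cite{turaev}. Selecting one parse per meaning by a grammar is the aim of normal-form parsing, for example Eisner's for categorial grammar \cite{eisner}. Theorem~\ref{thm:count} extends the canonical bracketings of \cite{turaev}, in mirror image, to negation and exceptions.

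\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Skeletons and readings, after \cite{turaev}]
A \emph{sentence} is a string $v=\lambda_1o_1\lambda_2\cdots o_{n-1}\lambda_n$ with $o_i\in\{\wedge,\vee,\EXC\}$, where each \emph{literal} $\lambda_i=\neg^{\nu_i}a_i$ is an atom preceded by $\nu_i\ge0$ negation signs. Atoms may repeat. A \emph{reading} of $v$ is a derivation tree of $v$ in the scope grammar, so a negation sign may cover more than the next atom. We interpret $y\EXC z$ as $y\wedge\neg z$. A \emph{skeleton} $w=w_1\|\cdots\|w_s$ is a sequence of sentences, of total length $N$. A reading of $w$ is the conjunction of one reading of each sentence, with these conjunctions associated to the left.
\end{definition}

A \emph{span-local constraint} is a table saying which nodes are allowed, according to their connective, span and split point. A reading is \emph{admissible} if all its nodes are allowed. No constraint is imposed unless we say so.

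Let $X$ be the set of models of the background axioms $\Gamma$, and write $t(x)$ for the value of a reading $t$ at an assignment $x$. Two readings are \emph{equivalent} if they agree on $X$. We write $K$ for the number of classes, and call $w$ \emph{ambiguous} if $K\ge2$. The \emph{pattern} of $t$ on $S\subseteq X$ is $(t(x))_{x\in S}$. We call $S$ \emph{separating} if readings with the same pattern on $S$ are equivalent.

A \emph{cube} is the set of assignments that give prescribed values to some literals. A \emph{query} presents a cube and receives a member of $X$ in it, or the answer that there is none. Queries take polynomial time when $\Gamma$ consists of Horn clauses, which covers the hyponymy axioms $e\to h$ of \cite{turaev}. The same holds for sets of two-literal clauses and for systems of linear equations over $\mathbb F_2$.

A \emph{context} $C$ is a reading with one subtree replaced by a hole, and $C[u]$ is the result of filling the hole with $u$. It is \emph{sensitive} at $x$ if its value at $x$ depends on the value put in the hole.

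Our procedures run with a \emph{budget} $k\ge1$. They may stop early with an \emph{overflow}, which consists of $k+1$ readings and a set of models on which their patterns are distinct.

\begin{lemma}[Budgets]\label{lem:budget}
Suppose that a procedure with budget $k$ either returns an overflow or correctly reports $K\le k$. Then one reading per class can be listed so that, after the $k$-th output, one run with budget $k$ and polynomial extra work give the next output or end the list.
\end{lemma}
\begin{proof}
Begin with any reading. After $k$ inequivalent outputs, run the procedure. If $K\le k$, stop. Otherwise evaluate the earlier outputs on the models of the overflow. One of its $k+1$ readings has a pattern that none of them has, and we output it.
\end{proof}

\section{Enumerating the classes from a list of models}\label{sec:list}

Nothing in this section depends on the particular connectives. A \emph{forest} is a finite acyclic system of \emph{items}, one of them the root, with $F$ rules of the form $\sigma\to f(\sigma_1,\dots,\sigma_j)$, $0\le j\le2$. We assume that every item derives a tree. At each $x\in X$, every symbol $f$ denotes an operation on a fixed set of $d\ge2$ values. Readings are the trees of the root, and patterns and contexts are defined as before. Trees are stored with shared subtrees. The admissible readings of a skeleton, if there are any, form a forest whose items are spans, with $d=2$ and $F=O(N^3)$.

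\begin{lemma}[Halving, cf.\ \cite{wy}]\label{lem:halve}
Suppose the readings have exactly $r$ patterns on a finite set $S$. From these patterns one can compute an ordering $\alpha_1,\dots,\alpha_r$ and sets $S_i\subseteq S$ with $|S_i|\le\log_2r$ such that the following holds. Let $g_i(t)\in\mathbb F_2$ indicate that $t$ agrees with $\alpha_i$ on $S_i$, and let $\chi_i(t)$ indicate that it agrees with $\alpha_i$ on all of $S$. Then every $\chi_i$ is a linear combination of $g_1,\dots,g_r$, as functions on readings.
\end{lemma}
\begin{proof}
Among the patterns not yet numbered, choose a coordinate on which they are not all equal, and keep those with a least frequent value among the values occurring there. Repeat until one pattern is left. This takes at most $\log_2r$ steps. Call the survivor $\alpha_i$ and the set of chosen coordinates $S_i$. Every $\alpha_j$ with $j>i$ differs from $\alpha_i$ on $S_i$. Hence $g_i=\chi_i+\sum_{j<i}c_{ij}\chi_j$ for some constants $c_{ij}$, and this triangular system is invertible.
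\end{proof}

\begin{definition}[Probes]
A \emph{probe} of an item $\sigma$ is a map $P$ from the trees of $\sigma$ to a set of labels. A list of probes is \emph{sufficient} for $Y\subseteq X$ if, for every context $C$ with hole $\sigma$ and every $x\in Y$, there is a probe $P$ in the list such that $C[u](x)$ is a function of $P(u)$.
\end{definition}

Given $S$, all its patterns, and a list of probes for every item, the \emph{pruning procedure} computes sets $U_\sigma$ of trees from the bottom up. The \emph{candidates} for $\sigma$ are the trees $f(u_1,\dots,u_j)$ with $\sigma\to f(\sigma_1,\dots,\sigma_j)$ a rule and $u_i\in U_{\sigma_i}$. A candidate $u$ receives a vector $\phi(u)$ over $\mathbb F_2$. Its coordinates are indexed by a number $i\le r$, a possible pattern $\beta$ on $S_i$, a probe $P$, and a label $z$ that $P$ takes on some candidate. That coordinate is $1$ exactly when $u$ has pattern $\beta$ on $S_i$ and $P(u)=z$. By Gaussian elimination, choose candidates whose vectors form a basis of the span of all the candidates' vectors. These form $U_\sigma$.

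If $\sigma$ has $\ell$ probes, each with at most $m$ labels on the candidates, then the number of coordinates, and hence $|U_\sigma|$, is at most
\begin{equation}\label{eq:dim}
\Delta=r^{1+\log_2d}\,\ell\,m.
\end{equation}

\begin{lemma}[Refinement]\label{lem:refine}
If the probes of every item are sufficient for $Y$, then for every $x\in Y$ the set $U$ computed at the root realizes every pattern that a reading has on $S\cup\{x\}$.
\end{lemma}
\begin{proof}
Fix such a pattern, with value $c$ at $x$, and let $h$ be its indicator on readings. By Lemma~\ref{lem:halve}, $h$ is a linear combination of the functions $t\mapsto g_i(t)\,[t(x)=c]$. For a context $C$ with hole $\sigma$, the value of the $i$-th of these at $C[u]$ is determined by the pattern of $u$ on $S_i$ together with $P(u)$, for a suitable probe $P$. It is therefore a fixed sum of coordinates of $\phi(u)$. So on the candidates for $\sigma$, the value $h(C[u])$ is a linear function of $\phi(u)$.

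Take a reading with $h=1$ and process its nodes from the bottom up. Suppose the subtrees below the current node have been replaced by members of their sets $U_{\sigma_i}$. The current reading is then $C[u]$ for a candidate $u$. Since $\phi(u)$ is a sum of vectors $\phi(u')$ with $u'\in U_\sigma$, one such $u'$ has $h(C[u'])=1$. Replace $u$ by it. At the root we obtain a member of $U$ with $h=1$.
\end{proof}

\begin{theorem}[Enumeration from a list]\label{thm:list}
Given a skeleton, a span-local constraint, and the list of the $M\ge1$ models of $\Gamma$, one admissible reading from each of the $K\ge1$ admissible classes can be found in time $O(MN^3K^8)$. The first $k$ classes can be found in time $M(Nk)^{O(1)}$. For an arbitrary forest with $d$ fixed, all classes can be found in time $O(MFK^{4+4\log_2d})$.
\end{theorem}
\begin{proof}
Maintain a set $S$, initially empty, and one reading for each of its $r$ patterns. For each model $x$ in turn, run the pruning procedure with the single probe $u\mapsto u(x)$, which is sufficient for $\{x\}$. By Lemma~\ref{lem:refine} we obtain all patterns on $S\cup\{x\}$, with readings. If there are more than $r$, add $x$ to $S$. If not, the value at $x$ is determined by the pattern on $S$, and this stays true as $S$ grows. So the final $S$ is separating, and $|S|<r\le K$ throughout.

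Each rule gives at most $\Delta^2$ candidates, and each candidate is processed in $O(\Delta^2)$ steps, where $\Delta\le dK^{1+\log_2d}$ by \eqref{eq:dim}. This gives the total bounds. For the first $k$ classes, stop with an overflow as soon as $r$ exceeds the budget, and apply Lemma~\ref{lem:budget}.
\end{proof}

The number $M$ is usually exponential in $N$. The next two sections construct a small family of probes that is sufficient for all models at once.

\section{The values of a sentence at one assignment}\label{sec:values}

Throughout this section $v=\lambda_1o_1\cdots\lambda_n$ is a sentence, $v_{\le p}$ is its prefix ending at $\lambda_p$, and $x$ is any assignment. We write $\bar b=1-b$. The sentence is \emph{$b$-rigid} at $x$ if all its readings have value $b$ there, and \emph{flexible} at $x$ if both values occur.

Each connective $o$ has a \emph{neutral} value $e(o)$ and a \emph{forced} value $\kappa(o)$:
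\[
\begin{array}{c|ccc}
o&\wedge&\vee&\EXC\\\hline
e(o)&1&0&0\\
\kappa(o)&0&1&0
\end{array}
\]
Thus $y\mathbin{o}z$ equals $y$ if $z=e(o)$, and equals $\kappa(o)$ otherwise. Moreover $\kappa(o)\mathbin{o}z=\kappa(o)$, and $y\mathbin{o}z$ is monotone in $y$. A position $p\ge2$ is \emph{passive} at $x$ if $\lambda_p(x)=e(o_{p-1})$, and \emph{active} otherwise.

The \emph{truncation} $t_{\le p}$ of a reading $t$ is obtained by replacing every node $o_g$ with $g\ge p$ by its left operand. It is a reading of $v_{\le p}$. The next lemma describes short-circuit evaluation from the right.

\begin{lemma}[One step]\label{lem:step}
Let $t$ be a reading of $v$ and $2\le p\le n$.
\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item If $p$ is passive at $x$, then $t_{\le p}(x)=t_{\le p-1}(x)$. Moreover the readings of $v_{\le p}$ and of $v_{\le p-1}$ take the same set of values at $x$.
\item From $t$ and $p$ one can compute one of the following, valid at every $x$ at which $p$ is active: a constant $c$ with $t_{\le p}(x)=c$; or an index $1\le g<p-1$ and a reading $B$ of $\lambda_{g+1}\cdots\lambda_p$ with $B(x)=e(o_g)$ and $t_{\le p}(x)=t_{\le g}(x)$.
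\end{enumerate}
\end{lemma}
\begin{proof}
In $t_{\le p}$ the right operand of $o_{p-1}$ is $\lambda_p$. If $p$ is passive, this node has the value of its left operand. Conversely, appending $o_{p-1}\lambda_p$ at the root of a reading of $v_{\le p-1}$ keeps its value. This proves (a).

If $p$ is active, the node has value $\kappa(o_{p-1})$. Each of its ancestors is a negation or contains it in the right operand. Carry the known value upward. A negation flips it, and a node $o_g$ whose right operand is not neutral has value $\kappa(o_g)$. Either we reach the root, or we meet a node $u\mathbin{o_g}B$ with $B$ neutral. Replacing that node by $u$ gives $t_{\le g}$.
\end{proof}

Fix $b\in\{0,1\}$. Put $(\sqcup,\sqcap)=(\vee,\wedge)$ if $b=1$, and $(\sqcup,\sqcap)=(\wedge,\vee)$ if $b=0$. Then $b$ is absorbing for $\sqcup$ and is the identity of $\sqcap$.

\begin{definition}[Pieces]
A \emph{$b$-separator} is a connective $o$ with $\kappa(o)=\bar b$. Cutting a sentence at its $b$-separators gives its \emph{$b$-pieces}. The \emph{head} of a piece is its longest prefix consisting of unnegated atoms joined by $\sqcup$. It may be empty. The piece is \emph{good} at $x$ if some atom of its head has value $b$.
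\end{definition}

\begin{lemma}[Absorption]\label{lem:absorb}
If a $b$-piece $c$ is good at $x$, it is $b$-rigid at $x$. If also a sentence $u$ is $b$-rigid at $x$, then so is the sentence $c\sqcap u$.
\end{lemma}
\begin{proof}
We prove both claims by induction on length. Let $f$ be the first head position with value $b$. Since $c$ starts with an unnegated atom, a reading is either the single atom at $f$ or has a binary root.

If the root lies in $c$ to the left of $f$, it is $\sqcup$, and its right operand has value $b$ by induction. If it lies in $c$ to the right of $f$, its forced value is $b$, and its left operand has value $b$ by induction. If it is the displayed $\sqcap$, both operands have value $b$.

Suppose finally that the root $o$ splits $u$ as $u'\mathbin{o}u''$, and let $z$ be the value of its right operand. If $u'$ is $b$-rigid, the left operand has value $b$ by induction. Then $b\mathbin{o}z=b$, because this is the value of a reading of $u$. Otherwise $\bar b\mathbin{o}z$ is the value of a reading of $u$, and so equals $b$. Monotonicity gives $b\mathbin{o}z=b$ as well, so the root has value $b$ whatever its left operand is.
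\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $q\ge2$ be active at $x$ and let $b=\kappa(o_{q-1})$. Then $v_{\le q}$ has a reading with value $b$ at $x$. It is $b$-rigid at $x$ if and only if
\begin{enumerate}[nosep,label=\textup{(\roman*)}]
\item every $b$-separator of $v_{\le q}$ is $\sqcap$, and
\item every $b$-piece of $v_{\le q}$ is good at $x$ or has position $q-1$ in its head.
\end{enumerate}
\end{lemma}
\begin{proof}
Any suffix of $v_{\le q}$ that is a sentence and contains $o_{q-1}$ has a reading with root $o_{q-1}$, and this reading has value $b$. We write $R$ for such a reading of the appropriate suffix. The first claim follows.

Assume (i) and (ii). If the last piece is good, it is $b$-rigid by Lemma~\ref{lem:absorb}. If its head contains $q-1$, then in each of its readings the node $o_{q-1}$ has value $b$ and all ancestors of that node are $\sqcup$, so again it is $b$-rigid. All other pieces end before $q-1$ and hence are good. Attach them one at a time by Lemma~\ref{lem:absorb}.

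If (i) fails, then $b=1$ and $o_g=\EXC$ for some $g<q-1$. A reading with root $o_g$ and right operand $R$ has value $0$.

Now assume (i), and let (ii) fail for the piece starting at position $i\le q-1$. We find a reading of $\lambda_i\cdots\lambda_q$ with value $\bar b$. If the head is empty, take $\neg R$. Otherwise the head ends at some $f\le q-2$, and all its atoms have value $\bar b$. According as $o_f$ is $\sqcap$, $\EXC$ or $\sqcup$, take
\[
a_f\sqcap R,\qquad a_f\EXC R,\qquad a_f\sqcup\neg R.
\]
In the second case $b=0$ by (i). In the third, $\lambda_{f+1}$ starts with $\neg$ because the head ends at $f$. Each has value $\bar b$, and attaching the earlier head atoms by $\sqcup$ keeps this value. If $i>1$, attach any reading of $v_{\le i-1}$ by $o_{i-1}=\sqcap$. The value remains $\bar b$.
\end{proof}

\begin{corollary}[Value lists]\label{cor:values}
In polynomial time one can compute $O(n^2)$ triples $(Q,u,c)$, where $u$ is a reading of $v$ with value $c$ throughout the cube $Q$, with the following property. Whenever some reading of $v$ has value $c$ at $x$, some listed triple $(Q,u,c)$ has $x\in Q$.
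\end{corollary}
\begin{proof}
Split the assignments into cubes according to their last active position $q$, putting $q=1$ if there is none. By Lemma~\ref{lem:step}(a) it suffices to treat $v_{\le q}$ and then append the passive literals. For $q=1$, split further by the value of $\lambda_1$. For $q\ge2$, use the readings built in the proof of Lemma~\ref{lem:rigid}. There are at most $q+1$ of them. The value of each was derived only from $q$ being active and, possibly, from all atoms of one head having value $\bar b$. These conditions define a cube.
\end{proof}

We call this the \emph{value list} of $v$. It expresses the assignments at which $v$ is flexible as a union of $O(n^4)$ cubes. So polynomially many queries find a model in a given cube at which $v$ is flexible, if there is one.

\begin{lemma}[Few contexts]\label{lem:contexts}
For every span of a skeleton with $s$ sentences, one can compute in time $N^{O(s)}$ a list of contexts with that span as hole, such that whenever some context with this hole is sensitive at $x$, a listed one is.
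\end{lemma}
\begin{proof}
Let $s=1$ and let $C$ be sensitive at $x$. Consider the subtrees hanging from the path between the root and the hole. Those on the right have the neutral value of the connective before them. Nested to the left, they form a single reading $B'$ whose value is neutral for the connective $o'$ that follows the hole.

The text to the left of the hole has the form
\[
\neg^{m_0}B_1\ast_1\neg^{m_1}B_2\ast_2\cdots B_r\ast_r\neg^{m_r},
\]
where the $B_i$ are the hanging subtrees and the other symbols lie on the path. By sensitivity, each map $\theta_i(z)=B_i(x)\ast_i\neg^{m_i}z$ is the identity or negation. The right-nested reading $B_i\ast_i\neg^{m_i}(B_{i+1}\ast_{i+1}\cdots B_j)$ has value $\theta_i\circ\cdots\circ\theta_{j-1}(B_j(x))$.

If an even number of $\theta_1,\dots,\theta_{r-1}$ negate, nest all the $B_i$ into one group. Otherwise cut after the first $B_i$ whose map negates, and nest the two groups separately. In both cases each group has the value of its last member. Hence a context of the form
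\[
\bigl(\neg^{m_0}(D_1\ast\neg^{m}(D_2\ast_r\neg^{m_r}\Box))\bigr)\mathbin{o'}B',
\]
with absent parts omitted, is sensitive at $x$. We may replace $D_1,D_2,B'$ by readings with the same values from the value lists of their spans. There are only polynomially many ways to cut the text and choose such readings, and we list them all.

For general $s$, every sentence disjoint from the hole is true at $x$ in a sensitive context. Choose its reading from its value list, in all possible ways. If the hole lies within one sentence, treat that sentence as above.
\end{proof}

\section{Enumerating the classes modulo axioms}\label{sec:main}

The argument has three steps. We first show that, unless an overflow occurs, the models can be covered by few cubes on which a given reading is constant. This gives an equivalence test. The test then lets us evaluate probes built from Lemma~\ref{lem:contexts}.

\begin{lemma}[Cube covers]\label{lem:cover}
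Let $t$ be a reading of a sentence $v$ of length at most $N$, and let $X$ be any set of assignments accessible by queries. With $(Nk)^{O(1)}$ steps and queries one can find either an overflow for $v$ and $X$, or a list of cubes labeled by $0$ or $1$ that cover $X$, such that $t(x)$ equals the label whenever $x\in X$ lies in a listed cube.
\end{lemma}
\begin{proof}
\emph{Scans.} Fix $b$, and let $c_1,c_2,\dots$ be the $b$-pieces of $v$. Suppose each of $c_1,\dots,c_r$ is followed by $\sqcap$. A \emph{$b$-scan} of length $r\ge0$ is a sequence $(f_1,\dots,f_r)$ with $f_i$ a position in the head of $c_i$. Its cube says that, for each $i$, the first head position of $c_i$ with value $b$ is $f_i$. The scan is \emph{live} if its cube contains some $x\in X$ at which $v$ is flexible.

For such a witness $x$, Lemma~\ref{lem:absorb} shows that the text after the $r$-th separator is not $b$-rigid. Its value list supplies a reading $u$ with $u(x)=\bar b$. Form the reading
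\[
t^x=Z_1\sqcup\Bigl(G_1\sqcap\bigl(Z_2\sqcup(G_2\sqcap\cdots(Z_r\sqcup(G_r\sqcap u))\cdots)\bigr)\Bigr).
\]
Here $Z_i$ joins the head atoms of $c_i$ before $f_i$, and is omitted if there are none. The subtree $G_i$ reads the rest of $c_i$, and is either $a_{f_i}$ or has $a_{f_i}$ as the left operand of its root. So $G_i$ has value $b$ whenever $a_{f_i}$ does, and $t^x(x)=\bar b$.

Let $y$ witness another live $b$-scan $(f'_1,\dots,f'_r)$. Let $i$ be the first index where the scans differ, say with $f'_i<f_i$. At $y$ we have $Z_j=\bar b$ and $G_j=b$ for $j<i$, and $Z_i=b$. Hence $t^x(y)=b$, whereas $t^y(y)=\bar b$. Thus $k+1$ live $b$-scans of the same length give an overflow.

Prefixes of live scans are live. So we can generate all live scans by increasing length, for both values of $b$, stopping if an overflow occurs. We also record the \emph{dead} scans, meaning those that are not live although all their proper prefixes are. There are polynomially many. At every member of $X$ in the cube of a dead scan, $v$ is rigid. Intersect each such cube with $Q$, for each triple $(Q,u,c)$ in the value list of $v$, and output the intersection with label $c$. These labels are correct. It remains to cover the set $X'$ of members of $X$ that lie in the cube of no dead scan. Every scan whose cube meets $X'$ is live.

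\emph{Rigid prefixes.} For each $p$ we build a polynomial list $\mathcal R_p$ of cubes on which $v_{\le p}$ is rigid with a known value. It contains the two cubes in which $2,\dots,p$ are passive and $\lambda_1$ has a given value. Next take each $2\le q\le p$ for which Lemma~\ref{lem:rigid}(i) holds. Put $b=\kappa(o_{q-1})$ and let $r$ be the number of $b$-separators of $v_{\le q}$. Include all cubes that say:
\begin{itemize}[nosep]
\item $q$ is active and $q+1,\dots,p$ are passive;
\item the conditions of a chosen live $b$-scan of length $r$ hold;
\item a chosen head atom of the last piece of $v_{\le q}$ has value $b$, this condition being omitted if that head contains $q-1$.
\end{itemize}
By Lemmas~\ref{lem:step}(a) and~\ref{lem:rigid}, $v_{\le p}$ is $b$-rigid on these cubes. By the same lemmas, $\mathcal R_p$ covers every $x\in X'$ at which $v_{\le p}$ is rigid.

\emph{Routes.} Lemma~\ref{lem:step} defines a \emph{walk} for each assignment, starting at position $n$. From a passive position $p$ it moves to $p-1$. At an active position it jumps to the index $g$ of that lemma, or stops with a constant. It also stops on reaching $1$. A \emph{route} to $p$ is a sequence of such moves from $n$ to $p$. Its cube prescribes the status, active or passive, of each position that the route leaves. On this cube $t=t_{\le p}$.

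Every move passes over a block that is neutral on the cube. The block is the literal at the position left if that position is passive, and is the reading $B$ for a jump. Attach these blocks from left to right, each at a new root, to a hole spanning $v_{\le p}$. This gives a context $C$ with $C[u]=u$ on the cube.

Call the route \emph{live} if its cube contains some $x\in X$ at which $v_{\le p}$ is flexible. Take readings $u_0,u_1$ from the value list of $v_{\le p}$ that differ at $x$. Associate with the route the pair $(C[u_0],C[u_1])$, whose members also differ at $x$.

Consider two distinct live routes to $p$. At the position $i$ where they part, one is passive and the other is active. Let $y$ be the witness of the active one. In the context of the passive one, the hole lies in the left operand of a node $o_{i-1}$ with right operand $\lambda_i$. At $y$ this node has its forced value. So the pair of the passive route agrees at $y$, and the pair of the active route does not. Distinct live routes to $p$ therefore give distinct pairs of patterns on the set of witnesses. If there are more than $k^2$ such routes, more than $k$ patterns occur, and we have an overflow.

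Initial parts of a live route are live, since attaching neutral blocks preserves flexibility. So we can generate the live routes to $p=n,n-1,\dots,1$ by extending earlier ones by one move, again stopping if an overflow occurs.

\emph{The cover.} Output the cubes of $\mathcal R_n$ with their values. For each live route, ending at some $p\ge2$, and each status of $p$, add that status to the cube of the route. If the walk now stops with a constant, output the cube with that label. If it moves to $p'$, output the intersections of the cube with the cubes of $\mathcal R_{p'}$, labeled by the values of the latter. All these labels are correct by Lemma~\ref{lem:step}.

Let $x\in X'$. If $v$ is rigid at $x$, then $\mathcal R_n$ covers $x$. Otherwise let $p$ be the last position on the walk of $x$ such that $v_{\le p}$ is flexible at $x$. Then $p\ge2$ and the route of $x$ to $p$ is live. The walk next stops with a constant or moves to a prefix that is rigid at $x$. In both cases $x$ is covered.
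\end{proof}

\begin{proposition}[Equivalence with a budget]\label{prop:equiv}
Given readings $t,t'$ of a skeleton with $s$ sentences, $(Nk)^{O(s)}$ steps and queries suffice to find an overflow, find a model at which they differ, or conclude that they are equivalent.
\end{proposition}
\begin{proof}
Let $t_j,t'_j$ be their readings of the sentence $w_j$. Go through the $N^{O(s)}$ choices of one triple $(Q_j,u_j,1)$ from the value list of each $w_j$. A model at which $t$ and $t'$ differ makes one of them true, so it lies in $Q=\bigcap_jQ_j$ for some choice.

For each $j$, apply Lemma~\ref{lem:cover} to $t_j$ and to $t'_j$, with the set $X\cap\bigcap_{i\ne j}Q_i$. The readings $u_i$ with $i\ne j$ are true on this set, so conjoining them turns an overflow for $w_j$ into one for the skeleton. If none occurs, intersect $Q$ with one cube from each of the $2s$ covers, in all ways. These intersections cover $X\cap Q$, and both $t$ and $t'$ are constant on the models in each. Query each intersection, and compare $t$ and $t'$ at the model returned.
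\end{proof}

\begin{theorem}[Enumeration modulo axioms]\label{thm:main}
Let $w$ be a skeleton of length $N$ with $s$ sentences and no admissibility constraint, and let $\Gamma$ be any set of axioms accessible by queries. A deterministic algorithm lists exactly one reading from each of the $K$ classes. It gives its $k$-th output within $(Nk)^{O(s)}$ steps and queries, and halts within $(NK)^{O(s)}$, returning a separating set of at most $K-1$ models.

In particular, for Horn axioms and fixed $s$, enumeration takes incremental polynomial time and ambiguity is decidable in polynomial time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:budget} it suffices to give a procedure with budget $k$. It stops whenever an overflow is found.

For each span use the constant probe and the probes
\[
P_C(u)=\text{the equivalence class of }C[u],
\]
where $C$ runs through the list of Lemma~\ref{lem:contexts}. These are sufficient for all of $X$. Indeed, let $C'$ be any context and $x\in X$. If $C'$ is not sensitive at $x$, then $C'[u](x)$ is constant. Otherwise some listed $C$ is sensitive at $x$. Then $P_C(u)$ determines $C[u](x)$, hence $u(x)$, and hence $C'[u](x)$.

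The pruning procedure only needs to know which candidates have equal labels. We find this by applying Proposition~\ref{prop:equiv} to all pairs $C[u],C[u']$. If a probe has more than $k$ labels on the candidates, the distinguishing models give an overflow. Otherwise, as long as $r\le k$, \eqref{eq:dim} gives $\Delta\le k^3N^{O(s)}$, and pruning takes $(Nk)^{O(s)}$ steps and queries.

Maintain a set $S$, initially empty, and all $r$ patterns of readings on $S$, each with a reading. If $r>k$, return an overflow. Otherwise run the pruning procedure, obtaining $U$ at the root, and test all pairs in $U$ with the same pattern on $S$ for equivalence.

Suppose some such pair differs at a model $x$. Add $x$ to $S$. By Lemma~\ref{lem:refine}, $U$ supplies all patterns on the enlarged set, and their number has increased. Repeat.

Suppose no such pair differs. If two readings had the same pattern on $S$ and differed at some $x\in X$, Lemma~\ref{lem:refine} would give two members of $U$ with the same property. So $S$ is separating and $K=r\le k$.

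There are at most $k$ rounds, and $|S|\le r-1$ throughout. Ambiguity is decided by the run with budget $1$.
\end{proof}

The separating set has a direct use. If the author of the rule intended one of its readings, then at most $K-1$ questions, each asking whether the rule holds in a case consistent with the axioms, identify that reading up to equivalence.

\section{Lower bounds}\label{sec:hard}

We use the theorem of Chen, Huang, Kanj and Xia \cite{chkx} that, under the Exponential Time Hypothesis, no algorithm decides whether an $n$-vertex graph has a clique of size $c$ in time $f(c)n^{o(c)}$, for any computable $f$.

\begin{proposition}[Hardness]\label{prop:hard}
\leavevmode
\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item For one sentence and no axioms, equivalence of two given readings is coNP-complete.
\item For one sentence and no axioms, ambiguity under a given span-local constraint is NP-complete.
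\item For Horn axioms and no constraint, ambiguity of a skeleton is NP-complete. Under the Exponential Time Hypothesis it cannot be decided in time $f(s)L^{o(s)}$ for any computable $f$, where $L$ is the input length.
\end{enumerate}
\end{proposition}
\begin{proof}
Two readings and a model at which they differ form a certificate in every case. Let $a$ be a fresh atom. The sentence $\neg a\wedge a$ has two readings, with meanings $\neg a$ and $0$.

A formula $\psi$ over $\wedge,\vee,\neg$ is a reading of the sentence obtained by erasing its brackets. The readings $\psi\wedge\neg(a\wedge a)$ and $\psi\wedge((\neg a)\wedge a)$ belong to one sentence, and they are inequivalent exactly when $\psi$ is satisfiable. This proves (a). Allowing only the nodes of these two trees leaves exactly these two readings, which proves (b).

For (c), take a graph and a number $c$ at most its number of vertices. For $1\le i\le c$, let the $i$-th sentence be the disjunction of atoms $z_{i,u}$ over all vertices $u$. Add the sentence $\neg a\wedge a$. Let $\Gamma$ contain $\neg z_{i,u}\vee\neg z_{j,u'}$ whenever $i\ne j$ and $u,u'$ are equal or nonadjacent. The skeleton is ambiguous exactly when some model satisfies the first $c$ sentences, that is, when the graph has a clique of size $c$. Here $s=c+1$.
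\end{proof}

The instances in (b) and (c) have at most two classes. They therefore also exclude output-polynomial enumeration in those settings, with readings given as trees, unless $\mathrm P=\mathrm{NP}$.

\section{Counting readings with negation and exceptions}\label{sec:count}

In this section the atoms are distinct and $\Gamma=\emptyset$. In a reading, rewrite $y\EXC z$ as $y\wedge\neg z$ and push all negations to the atoms. Each binary node then has an \emph{effective label}, $\wedge$ or $\vee$. Merging adjacent nodes with equal labels into gates gives an ordered tree, the \emph{signed normal form}. By the uniqueness of read-once formulas, two readings are equivalent exactly when their signed normal forms coincide \cite{gg,turaev}.

\begin{proposition}[Polynomial delay]\label{prop:delay}
With distinct atoms and no axioms, the admissible classes under any span-local constraint can be listed with polynomial delay.
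\end{proposition}
\begin{proof}
Write normal forms as bracketed strings, which have length $O(N)$. Those of admissible readings are generated by a context-free grammar of polynomial size. A nonterminal records a span, the parity of the negations pushed down to it, and the effective label of its nearest binary ancestor, if any. Rules correspond to allowed nodes. A binary node emits brackets unless its effective label equals the recorded one. Whether some generated string has a given prefix is decidable in polynomial time, by intersecting with a finite automaton and testing emptiness. Depth-first search on prefixes lists the strings with polynomial delay, and parsing each one gives an admissible reading.
\end{proof}

That grammar is ambiguous, so it does not count the classes. For example, $\neg(a\vee\neg(b\wedge c))$ and $(\neg(a\vee\neg b))\wedge c$ are equivalent although their negations cover different spans.

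\begin{theorem}[Counting]\label{thm:count}
There is a fixed context-free grammar, treating all atoms as one terminal, whose derivations of any sentence with distinct atoms are in bijection with its classes, when there are no axioms or constraints. In this setting the classes of a skeleton can be counted in $O(N^3)$ arithmetic operations.
\end{theorem}
\begin{proof}
\emph{Signed trees.} Identify the binary nodes of a reading with the indices $1,\dots,n-1$ of their connectives. Let $\sg(g)$ be the parity of the number of negations above $g$ plus the number of exceptions having $g$ in their right operand. The \emph{branch} of atom $i$ is the sequence, from top to bottom, of the binary nodes whose leftmost atom is $a_i$. Its \emph{entry sign} is $\sg(i-1)+[o_{i-1}=\EXC]$ modulo $2$, or $0$ if $i=1$.

A binary tree with signs comes from a reading exactly when it is \emph{feasible}: for each $i$, the entry sign followed by the signs of the branch changes value at most $\nu_i$ times. Necessity is clear. For sufficiency, put one negation at each change and the remaining ones directly on $a_i$. Call the result a \emph{reduced} reading. These are the readings with no two consecutive negations directly above a binary node.

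The sign of $a_i$ in the normal form is its entry sign plus $\nu_i$. Given $o_g$, the sign $\sg(g)$ and the effective label of $g$ determine each other, and this label is that of the lowest common ancestor of $a_g,a_{g+1}$ in the normal form. So two feasible trees are equivalent exactly when they have the same signs and merge to the same tree of gates.

\emph{Canonical trees.} Let $\rho(h)$ be the last atom position in the right operand of $h$, and put $\rho(0)=n$. From the bottom up, the branch of atom $i$ consists of the terms of $i,\rho(i),\rho(\rho(i)),\dots$ that precede $\rho(i-1)$. In particular $\rho$ determines the tree.

If $g=\rho(h)<n$, then $h$ lies on the rightmost path of the left operand of $g$. Call $h$ \emph{movable} if, in addition, all binary nodes on the path from $g$ to $h$ have the same effective label, and the branch of atom $h+1$ stays feasible when $g$ is put on top of it. In that case let $Y$ and $Z$ be the right operands of $h$ and $g$. Replace $g$ by its left operand, and replace $Y$ by the node $g$ with operands $Y,Z$, keeping all signs.

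This move rebrackets one gate, so it preserves the class. It transfers $g$ from one branch to another, and deleting a term never adds sign changes, so the tree stays feasible. It also increases $\sum_h\rho(h)$. Every class therefore contains a feasible tree with no movable node, which we call \emph{canonical}.

Suppose that $t\ne t'$ are equivalent and canonical. Take the largest $h$ with $\rho(h)\ne\rho'(h)$, say $g=\rho(h)<\rho'(h)$. By the description of branches, the branch of atom $h+1$ in $t$, with $g$ put on top, is a bottom segment of that branch in $t'$. So it is feasible. Also $g$ is an ancestor of $h$ in $t$ and a descendant of $h$ in $t'$. Hence both belong to the same gate of the common normal form, as do the nodes between them in $t$. Thus $h$ is movable in $t$, a contradiction.

\emph{The grammar.} In a reduced reading, putting $g$ on top of the branch of atom $h+1$ is feasible exactly in three cases: $\sg(g)$ equals the entry sign; the right operand of $h$ has a negation at its root; or at least two negations stand directly on $a_{h+1}$. Indeed, outside the first two cases, either the branch is empty and $\nu_{h+1}=0$, or the insertion creates two extra changes.

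So being reduced and canonical is expressed through node labels, paths, and parities along paths, and is definable in monadic second-order logic. Every set of finite ranked trees so definable is recognized by a deterministic bottom-up tree automaton \cite{tw}. Annotating the nonterminal of the scope grammar with its states gives a grammar with exactly one derivation per canonical reading. The usual dynamic program over spans counts its derivations in $O(N^3)$ arithmetic operations. Finally, different sentences have disjoint atoms and satisfiable readings, so their class counts multiply.
\end{proof}

For $b_1\EXC\cdots\EXC b_n$ no node is movable. Equal effective labels force $\sg(g)=\sg(h)$, which differs from the entry sign of atom $h+1$, and there are no negations. All bracketings are therefore inequivalent, as stated in the introduction.

\section{Conclusion}\label{sec:concl}

For a fixed number of unconstrained sentences under Horn axioms, the cost of listing the readings is polynomial in the input and in the number of distinct meanings listed. Under arbitrary span-local constraints the same holds with a further factor linear in the number of models. With distinct atoms and no axioms or constraints, exact counting extends to the whole scope grammar. The degrees of the polynomials in Theorem~\ref{thm:main} are large, and we have not tried to reduce them.

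Three questions remain. (1) Can incremental polynomial time in Theorem~\ref{thm:main} be improved to polynomial delay? (2) Which fixed constraints preserve that theorem? Proposition~\ref{prop:hard}(b) concerns constraints given as input, and our proof does not cover the negation locality of \cite{turaev}, because the readings built in Lemma~\ref{lem:rigid} may violate it. (3) Can the number of classes under Horn axioms be approximated in polynomial time when it is exponentially large?

\end{document}
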